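\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\spn}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}

\title{The Choice of Base Code in Piggybacking\\ with Perfect Repair Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piggybacking code is built on a base code, which is normally treated as a black box. We ask whether some base codes are better than others. Our setting is that of Hulett and Wootters: the base code is a scalar $(n,k)$ MDS code, piggybacks and repair are linear, and every node must have some set of helpers that repairs it with \emph{perfect bandwidth} $k+t-1$, where $t\ge2$ is the number of substripes. For $k=2$ and large fields, all base codes are known to be equally good. We show that for $k\ge3$ they are not. A Reed--Solomon base code supports every $t\le n/2-k+1$, and this threshold is exact when $n\ge24k$. No base code exceeds it by more than $\sqrt{kn/2}$. In contrast, a random base code over a field that is sufficiently large in terms of $n$ supports, with high probability, no $t>3k+25$. We also show that for $k\ge3$, codes that piggyback only on the last substripe need $t\le\sqrt{(k+2)n}$. This proves the conjecture of Hulett and Wootters that such codes are strictly weaker than general piggybacking codes.
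\end{abstract}

\section{Introduction}

A storage system protected by an $(n,k)$ maximum distance separable (MDS) code survives the loss of any $n-k$ nodes. Usually, however, nodes fail one at a time, and one would like to rebuild a single node without downloading the whole file \cite{DGWWR}. The \emph{piggybacking} framework of Rashmi, Shah and Ramchandran \cite{RSR} is a simple way to do so. It stores $t$ codewords of a \emph{base code}, called substripes, and adds to each some functions of the earlier ones.

Part of the appeal of the framework is that it accepts any base code. Accordingly, the design effort has gone into the piggybacking functions. In this paper we ask about the other ingredient.
\begin{center}
\emph{Among MDS codes with the same parameters, do some make better base codes than others?}
\end{center}

Hulett and Wootters \cite{HW} provide a natural way to measure this. Repairing a node with $t$ substripes takes at least $k+t-1$ symbols, which they call \emph{perfect bandwidth}. A code that attains it downloads $1+(k-1)/t$ symbols per lost symbol, so larger $t$ is better. We let $\tau(\cC_0)$ be the largest $t$ for which the base code $\cC_0$ can be piggybacked so that every node has a perfect bandwidth repair scheme. For $k=2$ and large fields, \cite{HW} shows that every base code attains the maximum value $\tau=n-2$. We find that for $k\ge3$ the best base codes and typical base codes are far apart.

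\subsection{Our Contributions}

All of our results concern scalar MDS base codes with $k\ge3$, linear piggybacks, and linear repair of all $n$ nodes, where each node may choose its own helpers.

\begin{enumerate}
\item \textbf{The exact value for Reed--Solomon codes.} An explicit construction shows that every Reed--Solomon code has $\tau\ge\lfloor n/2\rfloor-k+1$. We prove equality for $n\ge24k$.
\item \textbf{A bound for random base codes that is independent of $n$.} Over a field that is sufficiently large in terms of $n$, almost every base code has $\tau\le3k+25$. The proof adapts a method from the rigidity theory of graphs.
\item \textbf{A bound for all base codes.} If $k=o(n)$, every base code has $\tau\le(\frac12+o(1))n$. In this range, Reed--Solomon codes are therefore asymptotically the best choice.
\item \textbf{Separation between piggybacking and linebacking.} Codes that put all piggybacks on the last substripe, called linebacking codes, can have perfect bandwidth only if $t\le\sqrt{(k+2)n}$. Together with the first item, this proves a conjecture of \cite{HW}.
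\end{enumerate}

\subsection{Organization}

Section~\ref{sec:setup} contains the definitions, and Section~\ref{sec:related} compares our results with earlier work. Section~\ref{sec:motion} derives the geometric condition behind all of our impossibility results. Sections~\ref{sec:rs}, \ref{sec:random} and \ref{sec:all} treat Reed--Solomon, random and arbitrary base codes. Section~\ref{sec:concl} lists open questions.

\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Notation}

Nodes are indexed by $[n]=\{1,\dots,n\}$, and $\spn{\cdot}$ denotes linear span. Messages and linear functionals are row vectors, and other vectors are columns. The base code $\cC_0\subset\F_q^n$ has a generator matrix $F\in\F_q^{k\times n}$ with columns $f_1,\dots,f_n$. It is MDS, so any $k$ of these columns are independent. Unless stated otherwise, $k\ge3$ and $t\ge2$, and we write
\[ d=k+t-1. \]

\subsection{Piggybacking}

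\begin{definition}[\cite{RSR,HW}]
A \emph{piggybacking code} with base code $\cC_0$ and $t$ substripes is specified by matrices $P^{(m,\ell)}\in\F_q^{k\times n}$ for $0\le m<\ell\le t-1$. Given a message $(a_0,\dots,a_{t-1})$ with each $a_\ell\in\F_q^k$, node $j$ stores the $j$th entries of the $t$ vectors
\[ a_\ell F+\sum_{m<\ell}a_mP^{(m,\ell)},\qquad 0\le\ell\le t-1. \]
It is a \emph{linebacking code} if $P^{(m,\ell)}=0$ whenever $\ell\ne t-1$.
\end{definition}

Any $k$ nodes determine the message, by decoding the substripes in order. Thus the $kt$ symbols on any $k$ nodes are independent linear forms in the message.

\subsection{Perfect Bandwidth Repair}

In a \emph{linear repair scheme} for node $i$, each node of a \emph{helper set} $S_i\subset[n]\setminus\{i\}$ sends one or more nonzero $\F_q$-linear combinations of its symbols. The contents of node $i$ must be linear functions of what is sent. The \emph{bandwidth} is the total number of symbols sent.

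With $h$ helpers, we need $h\ge k$, and the bandwidth is at least $h$. By the cut-set bound \cite{DGWWR}, it is also at least $th/(h-k+1)$. As observed in \cite{HW}, it follows that the bandwidth is at least $d$, and that a scheme with bandwidth $d$ has exactly $d$ helpers, each sending one symbol.

\begin{definition}
A code has \emph{perfect bandwidth} if each of its nodes has a linear repair scheme with bandwidth $d$. We let $\tau(\cC_0)$ be the largest $t\ge1$ such that some piggybacking code with base code $\cC_0$ and $t$ substripes has perfect bandwidth.
\end{definition}

Only one helper set per node is required. This is the ``some $d$'' regime of \cite{HW}. Their ``any $d$'' regime requires every set of $d$ helpers to work.

\section{Related Work and Our Results}\label{sec:related}

Many piggybacking designs have followed \cite{RSR}; see \cite{YTL,SG,YHW,Jiang,Shi22}, and \cite{Shi26} for a recent variant that adds a further transformation. These works reduce the bandwidth through the choice and placement of the piggybacks. Outside the framework, the transformation of Li, Tang and Tian \cite{LTT} turns a scalar MDS code into a code meeting the cut-set bound. It uses $(n-k)^{\lceil n/(n-k)\rceil}$ substripes and also treats the base code as a black box. We know of no earlier result that separates two scalar MDS codes with the same parameters by how well they can be piggybacked.

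The closest work is \cite{HW}. For $k\ge3$, it shows that perfect bandwidth piggybacking is impossible in the ``any $d$'' regime. In the ``some $d$'' regime, it excludes $t=n-k$, gives one example with $(n,k,t)=(6,3,2)$, and proves $t\le(n-k+1)/2$ for linebacking codes. It asks for which parameters perfect bandwidth is achievable, and it conjectures that piggybacking achieves it for some parameters where linebacking cannot.

\paragraph{Known bounds for general codes.}
Without the piggybacking structure, perfect bandwidth is achievable even in the ``any $d$'' regime when $k-1\le t\le n-k$ and the field is large \cite{RSK}. In that regime it is not achievable by linear codes when $t\le k-3$ \cite{SRKR}. There are also lower bounds on the substriping \cite{AG}, and on the bandwidth over a fixed field \cite{LW,ZLH}. These bounds depend only on the parameters, so they do not distinguish between base codes.

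\paragraph{Sources of our techniques.}
From \cite{HW} we take two ideas: looking at the last two substripes, and looking at two nodes that help each other. Our construction splits the evaluation points into groups and repairs a node from outside its group. This resembles the repair of Reed--Solomon codes over extension fields \cite{GW,TYB}, especially the scheme of Zhao, Fu and Fu \cite{ZFF}. We use a nilpotent ring in place of an extension field, which produces the piggybacking structure. The counting in our converse for Reed--Solomon codes is of a kind familiar from work on correlated agreement \cite{BCIKS}. For random base codes we adapt the random ordering argument with which Vill\'anyi \cite{Vil} proved the Lov\'asz--Yemini conjecture on rigid graphs.

\subsection{Our Results}

Table~\ref{table} summarizes our results. They imply the following for $k\ge3$.
\begin{itemize}
\item For $n\ge8k+50$ and sufficiently large $q$, Reed--Solomon codes have strictly larger $\tau$ than almost all MDS codes. For fixed $k$, the ratio is at least linear in $n$.
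\item For $k=o(n)$ and $q\ge n$, the largest $t$ for which a perfect bandwidth piggybacking code exists is $(\frac12+o(1))n$. This answers the existence question of \cite{HW} asymptotically in that range.
\item Piggybacking is strictly stronger than linebacking for every $k\ge3$ (Corollary~\ref{cor:sep}).
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Base code & Condition for perfect bandwidth & Reference\\
\hline
Reed--Solomon & $d\le n/2$ is sufficient, and necessary if $n\ge24k$ & Thms.~\ref{thm:construct}, \ref{thm:rs}\\
\hline
Random, large $q$ & $t\le3k+25$ is necessary, with high probability & Thm.~\ref{thm:random}\\
\hline
Arbitrary & $t\le\frac23(n-k)$ and $d<n/2+\sqrt{kn/2}$ are necessary & Thm.~\ref{thm:all}\\
\hline
Arbitrary, linebacking only & $d(d-1)\le(k+2)(n-1)$ is necessary & Thm.~\ref{thm:line}\\
\hline
\end{tabular}
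\caption{Our results for $k\ge3$, $t\ge2$ and $d=k+t-1$ in the ``some $d$'' regime.}\label{table}
\end{table}

\begin{remark}
It matters that all $n$ nodes must be repaired. Suppose that only the $k$ systematic nodes had to be, and that $n-k>k(t-1)$. Then any base code would do: add each message symbol of the first $t-1$ substripes to the last symbol of a different parity node.
\end{remark}

\section{A Geometric Condition on Repair Schemes}\label{sec:motion}

We think of $f_1,\dots,f_n$ as points of projective space, and of the columns of a piggybacking matrix as their velocities. We will show that perfect bandwidth forces a special kind of motion. Seen from a failed node, its helpers appear to stand still, and yet the node and its helpers do not move as a rigid body.

The following definition and Lemma~\ref{lem:basic} make sense over any field.

\begin{definition}\label{def:motion}
A \emph{motion} $p$ assigns a vector $p_j$ of length $k$ to each node $j$. Given $p$ and a $k\times k$ matrix $A$, let
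\[ Y(A)=\{j : p_j-Af_j\in\spn{f_j}\}. \]
A set of nodes is \emph{rigid} if it is contained in some $Y(A)$. For $i\notin S$, we say that $A$ \emph{aligns $i$ on $S$} if
\[ p_j-Af_j\in\spn{f_i,f_j}\qquad\text{for all } j\in S\cup\{i\}. \]
Given helper sets $S_1,\dots,S_n$, write $\hat S_i=S_i\cup\{i\}$. We call $p$ a \emph{repair motion} if, for every $i$, some matrix $A_i$ aligns $i$ on $S_i$ and the set $\hat S_i$ is not rigid.
\end{definition}

When $S=S_i$ we just say that $A$ aligns $i$. Taking $j=i$ shows that then $i\in Y(A)$. Adding a scalar matrix to $A$ changes neither $Y(A)$ nor the nodes that $A$ aligns. Adding a matrix with image in $\spn{f_i}$ does not affect whether $A$ aligns $i$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Let $J$ be a set of at most two nodes, and let $Z=\spn{f_i:i\in J}$. Suppose that $AZ\subset Z$, and that $Af_j\in Z+\spn{f_j}$ for at least $k+1-|J|$ nodes $j\notin J$. Then $A-\kappa I$ has image in $Z$ for some scalar $\kappa$.
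\item[(b)] For any motion, any $k+1$ nodes lie in some $Y(A)$, and this $A$ is unique up to adding a scalar matrix.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the quotient by $Z$ has dimension $m=k-|J|$. The map that $A$ induces on it has $m+1$ eigenvectors, any $m$ of which are independent, so it is scalar. For (b), the linear map $A\mapsto(Af_j\bmod f_j)_j$ on the given nodes goes from dimension $k^2$ to dimension $(k+1)(k-1)$. By (a) with $J=\emptyset$, its kernel consists of the scalar matrices. Hence it is onto.
\end{proof}

\begin{lemma}\label{lem:motion}
Consider a perfect bandwidth piggybacking code with helper sets $S_1,\dots,S_n$.
\begin{enumerate}
\item[(a)] The columns of $P^{(t-2,t-1)}$ form a repair motion.
\item[(b)] If the code is a linebacking code, then the columns of $\sum_{m=0}^{t-2}u_mP^{(m,t-1)}$ form a repair motion for every nonzero $u\in\F_q^{t-1}$.
\end{enumerate}
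\end{lemma}

\begin{proof}
Fix $i$, and regard symbols as linear forms in the message. Let $G_j$ be the span of the symbols of node $j$. Let $s_j\in G_j$ be the symbol sent by helper $j$, and let $E=\spn{s_j:j\in S_i}$. Then $G_i\subset E$ and $\dim E\le k+t-1$. The symbols on any $k$ nodes are independent, so comparing dimensions gives
\begin{equation}\label{eq:E}
E=G_i+\spn{s_j:j\in T}\qquad\text{for every } T\subset S_i \text{ with } |T|=k-1.
\end{equation}

We restrict these forms to a family of messages indexed by $a,b\in\F_q^k$. In case (a), set $a_{t-2}=a$, $a_{t-1}=b$, and all other $a_m=0$. In case (b), set $a_m=u_ma$ for $m<t-1$, and $a_{t-1}=b$. Write $(v,w)$ for the form $av+bw$, and let $p$ be the motion in the statement. In both cases $G_j$ restricts to the span of $(f_j,0)$ and $(p_j,f_j)$. So $s_j$ restricts to $\bar s_j=(\mu_jp_j+\nu_jf_j,\ \mu_jf_j)$ for some scalars $\mu_j,\nu_j$. Let $\bar E$ be the span of the $\bar s_j$.

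Since $(p_i,f_i)\in\bar E$, the vector $f_i$ is a combination of the vectors $\mu_jf_j$. By the MDS property at least $k$ of the $\mu_j$ are nonzero, so the second components of $\bar E$ fill $\F_q^k$. By \eqref{eq:E}, the $k$ vectors $f_i$ and $\mu_jf_j$ for $j\in T$ then span $\F_q^k$, for every $T$. Thus all $\mu_j$ are nonzero, and we rescale so that $\mu_j=1$.

By \eqref{eq:E} we also have $\dim\bar E\le k+1$. Since $(f_i,0)\in\bar E$, there is a matrix $A$ with
\[ \bar E=\{(Aw+\lambda f_i,\ w): w\in\F_q^k,\ \lambda\in\F_q\}. \]
As $\bar E$ contains $(p_i,f_i)$ and every $\bar s_j$, this $A$ aligns $i$.

Suppose that $\hat S_i\subset Y(A')$ for some $A'$. Then Lemma~\ref{lem:basic}(a) applies to $A'-A$ with $J=\{i\}$. After subtracting a scalar matrix from $A'$, the difference $A'-A$ has image in $\spn{f_i}$, so we may take $A=A'$ in the description of $\bar E$. For every helper $j$ we then have
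\[ p_j+\nu_jf_j-Af_j\in\spn{f_i}\cap\spn{f_j}=\{0\}. \]
So every $\bar s_j$, and hence all of $\bar E$, lies in $\{(Aw,w)\}$. This contradicts $(f_i,0)\in\bar E$.
\end{proof}

\section{Reed--Solomon Base Codes}\label{sec:rs}

In this section $\cC_0$ is a Reed--Solomon code with distinct evaluation points $\alpha_1,\dots,\alpha_n\in\F_q$. We identify row vectors $a\in\F_q^k$ with polynomials of degree less than $k$, so that $af_j=a(\alpha_j)$.

\subsection{Achievability for $d\le n/2$}

\begin{theorem}\label{thm:construct}
Let $\cC_0$ be an $(n,k)$ Reed--Solomon code over $\F_q$, and suppose that $k+t-1\le n/2$. Then there is an explicit perfect bandwidth piggybacking code over $\F_q$ with base code $\cC_0$ and $t$ substripes.
\end{theorem}

The idea is to shift half of the evaluation points by a nilpotent element.

\begin{proof}
Give each node a label $\epsilon_j\in\{0,1\}$, using each label at least $d$ times. Let $R=\F_q[y]/(y^t)$, and encode the message as
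\[ \Phi(x)=\sum_{\ell=0}^{t-1}a_\ell(x)\,y^\ell\in R[x]. \]
Node $j$ stores the $t$ coefficients of $\Phi(\alpha_j+\epsilon_jy)\in R$. The coefficient of $y^\ell$ is $a_\ell(\alpha_j)$ plus a linear function of $a_0,\dots,a_{\ell-1}$. So this is a piggybacking code with base code $\cC_0$.

To repair node $i$, take any $d$ nodes with the opposite label $\epsilon=1-\epsilon_i$, and let $\sigma=\epsilon_i-\epsilon=\pm1$. Write
\[ \Phi(x+\epsilon y)=\sum_{\ell=0}^{t-1}b_\ell(x)\,y^\ell, \]
where each $b_\ell\in\F_q[x]$ has degree less than $k$. Helper $j$ stores $b_0(\alpha_j),\dots,b_{t-1}(\alpha_j)$. It can therefore send the value at $\alpha_j$ of
\[ h(x)=\sum_{\ell=0}^{t-1}b_\ell(x)\,\bigl(\sigma(x-\alpha_i)\bigr)^\ell. \]
Since $\deg h\le k+t-2=d-1$, these $d$ values determine $h$ by interpolation. Finally, in $R$ we have
\[ h(\alpha_i+\sigma y)=\sum_\ell b_\ell(\alpha_i+\sigma y)\,y^\ell=\Phi(\alpha_i+\epsilon_iy), \]
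which is the content of node $i$.
\end{proof}

\subsection{Non-achievability for $d>n/2$}

\begin{theorem}\label{thm:rs}
Let $\cC_0$ be an $(n,k)$ Reed--Solomon code with $k\ge3$ and $n\ge24k$. Every perfect bandwidth piggybacking code with base code $\cC_0$ has $k+t-1\le n/2$. Hence $\tau(\cC_0)=\lfloor n/2\rfloor-k+1$.
\end{theorem}

We will define what it means for a matrix to cover a node, and show that no matrix covers more than $n-d$ nodes. We then show that if $d>n/2$, two matrices would cover all $n$ nodes.

Fix a repair motion $p$, with aligning matrices $A_i$. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. For $u\in\mathcal P_{k-2}$ and a matrix $A$, define
\[ \pi_j(u)=\bigl((x-\alpha_j)u\bigr)\,p_j\in\F_q,\qquad \Gamma_A(u)=(xu)A-x\cdot(uA)\in\mathcal P_k. \]
Then
\begin{equation}\label{eq:gamma}
\bigl((x-\alpha_j)u\bigr)(p_j-Af_j)=\pi_j(u)-\Gamma_A(u)(\alpha_j).
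\end{equation}
The polynomials $(x-\alpha_j)u$ form the annihilator of $f_j$. Therefore
\begin{equation}\label{eq:Y}
j\in Y(A)\iff \pi_j(u)=\Gamma_A(u)(\alpha_j)\ \text{ for all } u\in\mathcal P_{k-2}.
\end{equation}
Let $U_i=\{u\in\mathcal P_{k-2}:u(\alpha_i)=0\}$. For $u\in U_i$, the polynomial $(x-\alpha_j)u$ annihilates both $f_i$ and $f_j$. So \eqref{eq:gamma} gives
\begin{equation}\label{eq:S}
\pi_j(u)=\Gamma_{A_i}(u)(\alpha_j)\qquad\text{for all } u\in U_i \text{ and } j\in\hat S_i.
\end{equation}
We say that $A$ \emph{covers} $i$ if $\Gamma_A$ and $\Gamma_{A_i}$ agree on $U_i$.

\begin{lemma}\label{lem:cover}
Let $i\ne i'$.
\begin{enumerate}
\item[(a)] If $|\hat S_i\cap Y(A)|>k$, then $A$ covers $i$.
\item[(b)] If $A$ covers $i$ and $i'$, then $\hat S_i\cap\hat S_{i'}\subset Y(A)$.
\item[(c)] If $|\hat S_i\cap\hat S_{i'}|>k$, then some matrix covers both $i$ and $i'$.
\item[(d)] No matrix covers more than $n-d$ nodes.
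\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u\in U_i$. By \eqref{eq:Y} and \eqref{eq:S}, the polynomials $\Gamma_A(u),\Gamma_{A_i}(u)\in\mathcal P_k$ agree at more than $k$ points, so they are equal.

(b) Since $k\ge3$, the spaces $U_i$ and $U_{i'}$ are distinct hyperplanes of $\mathcal P_{k-2}$, and so they span it. Now apply \eqref{eq:S} and \eqref{eq:Y}.

(c) By \eqref{eq:S} and the same degree argument, $\Gamma_{A_i}$ and $\Gamma_{A_{i'}}$ agree on $U_i\cap U_{i'}$. So some linear map $\mathcal P_{k-2}\to\mathcal P_k$ agrees with the first on $U_i$ and with the second on $U_{i'}$. It remains to see that every linear map $\mathcal P_{k-2}\to\mathcal P_k$ has the form $\Gamma_A$. If $\Gamma_A=0$, then $Af_j\in\spn{f_j}$ for all $j$, so $A$ is scalar. Hence the maps $\Gamma_A$ form a space of dimension at least $k^2-1=(k-1)(k+1)$, which is the full dimension.

(d) If $A$ covers $i$, then $\hat S_i$ has an element outside $Y(A)$, because it is not rigid. By (b), this element lies in $\hat S_{i'}$ for no other node $i'$ covered by $A$. So if $A$ covers $w\ge1$ nodes, the union of their sets $\hat S_i$ has at least $(d+1)+(w-1)$ elements. Thus $w\le n-d$.
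\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
Suppose that $2d>n$, and take the repair motion given by Lemma~\ref{lem:motion}. Choose $A$ so that $Y=Y(A)$ is as large as possible, and write $|Y|=\eta n$. We have $\eta<1$, since the sets $\hat S_i$ are not rigid.

By Lemma~\ref{lem:cover}(d), there are $d$ nodes that $A$ does not cover. By Lemma~\ref{lem:cover}(a), for each of these nodes $i$ we can choose a subset of $\hat S_i\setminus Y$ of size $s=d+1-k$. These $d$ subsets lie in a set of size $N=(1-\eta)n$. By the Cauchy--Schwarz inequality, the sizes of their intersections, summed over ordered pairs of distinct nodes, add up to at least $(ds)^2/N-ds$. So two of them share at least
\[ \frac{ds^2/N-s}{d-1}\ \ge\ \frac{s^2}{N}-1 \]
nodes. Since $n\ge24k$, we have $s\ge\frac{11}{24}n+\frac32$, and hence $s^2>0.21n^2+n$. The two subsets therefore share more than $0.21n/(1-\eta)$ nodes, which is more than $k$. By Lemma~\ref{lem:cover}(b) and (c), there is a set $Y'=Y(A')$ with
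\[ |Y'\setminus Y|>\frac{0.21\,n}{1-\eta}. \]

The maximality of $Y$ gives $\eta(1-\eta)>0.21$, so $\eta>0.3$. Then $|Y'\setminus Y|>0.3n$ and $|Y\cup Y'|>0.6n$. Each $\hat S_i$ has more than $n/2$ elements, so it meets $Y\cup Y'$ in more than $0.1n>2k$ nodes. By Lemma~\ref{lem:cover}(a), every node is covered by $A$ or by $A'$. Now Lemma~\ref{lem:cover}(d) gives $n\le2(n-d)$, a contradiction. The value of $\tau$ follows by Theorem~\ref{thm:construct}.
\end{proof}

\section{Random Base Codes}\label{sec:random}

\begin{theorem}\label{thm:random}
Let $n>k\ge3$, and choose $F\in\F_q^{k\times n}$ uniformly at random. With probability at least $1-2^{O(n^2)}/q$, the matrix $F$ generates an MDS code $\cC_0$ with $\tau(\cC_0)\le3k+25$.
\end{theorem}

We first treat the entries of $F$ as indeterminates, and specialize them at the end. Following \cite{Vil}, we reveal the nodes in a random order, and we track the dimension of the space of motions that are aligned so far. A node that arrives before almost all of its helpers may raise this dimension. We show that a node that arrives after a large non-rigid set of helpers must lower it. When $t$ is large, the second effect dominates, and the dimension would become negative.

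\subsection{Generic Points}

Let $\Omega$ be a field of rational functions over $\F_q$ in infinitely many variables. Vectors in $\Omega^k$ are \emph{generic} over a subfield $K$ if all their coordinates together are algebraically independent over $K$. A subspace is \emph{defined over $K$} if it has a basis with coordinates in $K$. Until the proof of Theorem~\ref{thm:random}, the coordinates of $f_1,\dots,f_n$ are distinct variables of $\Omega$, and all linear algebra is over $\Omega$. Definition~\ref{def:motion} depends on $p_j$ only modulo $f_j$, so here we regard $p_j$ as an element of the $(k-1)$-dimensional space $\Omega^k/\spn{f_j}$.

\begin{observation}\label{obs:generic}
Let $\mathcal Q$ be a space of polynomial maps on $\Omega^k$ that is defined over $K$ and has dimension at most $m$. If $v_1,\dots,v_m$ are generic over $K$, then no nonzero element of $\mathcal Q$ vanishes at all of them. Indeed, the subspace vanishing at $v_1,\dots,v_{a-1}$ is defined over $K(v_1,\dots,v_{a-1})$. If it is nonzero, then vanishing at $v_a$ lowers its dimension.
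\end{observation}

\begin{lemma}\label{lem:pin}
Let $B$ be a set of nodes, let $z_1,\dots,z_c$ together with $(f_j)_{j\in B}$ be generic over $\F_q$, and put $Z=\spn{z_1,\dots,z_c}$. Assume that either $c=1$ and $|B|\ge k+2$, or $c=k-2$ and $|B|\ge2k-1$. If $Af_j\in Z+\spn{f_j}$ for all $j\in B$, then $A-\kappa I$ has image in $Z$ for some scalar $\kappa$.
\end{lemma}

\begin{proof}
Consider the quadratic map $Q_A(x)=z_1\wedge\dots\wedge z_c\wedge x\wedge Ax$. The hypothesis says that $Q_A(f_j)=0$ for $j\in B$. The conclusion is equivalent to $Q_A=0$. To see this, note that $Q_A=0$ gives the identity $(\phi x)(\phi'Ax)=(\phi'x)(\phi Ax)$ for all functionals $\phi,\phi'$ vanishing on $Z$. These functionals form a space of dimension at least two. For independent $\phi,\phi'$, unique factorization gives $\phi A=\kappa\phi$ and $\phi'A=\kappa\phi'$ with the same $\kappa$. The converse is clear.

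It follows that the maps $Q_A$ form a space of dimension $k(k-c)-1$, defined over $\F_q(z_1,\dots,z_c)$. For $c=k-2$ this dimension is $2k-1$, and Observation~\ref{obs:generic} finishes the proof.

For $c=1$, take $T\subset B$ of size $k+1$. There is a relation $\sum_{j\in T}\theta_jf_j=0$ with all $\theta_j\ne0$. If $Q_A$ vanishes at these $k+1$ points, then $Af_j\equiv\mu_jf_j\pmod Z$ for $j\in T$, and the scalars $\mu_j$ determine $Q_A$. They satisfy $\sum_{j\in T}\theta_j\mu_jf_j\equiv0\pmod Z$, a system of rank $k-1$ in $k+1$ unknowns. Its solution space has dimension two and contains the constant vectors, which give $Q_A=0$. So the maps $Q_A$ vanishing at these points form a space of dimension at most one. Apply Observation~\ref{obs:generic} with one more point of $B$.
\end{proof}

The next lemma plays the role that the $1$-extension operation plays in \cite{Vil}. Its gain is linear in $k$, which is why the bound in Theorem~\ref{thm:random} is linear in $k$. Put
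\[ g=\max\{1,k-3\}. \]

\begin{lemma}\label{lem:gain}
Let $B\subset V\subset[n]$ with $|B|\ge2k$, and let $K=\F_q(f_j:j\in V)$. Let $W$ be a space of motions on the nodes of $V$ that is defined over $K$. For $z$ generic over $K$, let
\[ W_z=\{p\in W:\text{ for some } A,\ \ p_j-Af_j\in\spn{z,f_j}\text{ for all } j\in B\}. \]
If $W_z$ contains a motion for which $B$ is not rigid, then $\dim W_z\le\dim W-g$.
\end{lemma}

\begin{proof}
Let $W_0\subset W_z$ be the subspace of motions in $W$ for which $B$ is rigid, and let $w=\dim(W_z/W_0)\ge1$. The number $w$ is determined by ranks of matrices with entries in $K[z]$. So it is the same for every $z$ that is generic over $K$.

\emph{Case $k\ge4$.} Take $z_1,\dots,z_{k-2}$ generic over $K$. We claim that the subspaces $W_{z_a}/W_0$ of $W/W_0$ are independent. Suppose that $p^{(a)}\in W_{z_a}$ and $\sum_ap^{(a)}\in W_0$. For $j\in B$, write
\[ p^{(a)}_j\equiv A^{(a)}f_j+\lambda_{ja}z_a\pmod{f_j}. \]
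Since $B$ is rigid for the sum, there is a matrix $A$ with $\sum_a\lambda_{ja}z_a\equiv Af_j\pmod{f_j}$ for all $j\in B$. By Lemma~\ref{lem:pin}, $A=\kappa I+\sum_az_a\phi_a$ for some functionals $\phi_a$. The vectors $z_1,\dots,z_{k-2},f_j$ are independent, so $\lambda_{ja}=\phi_af_j$. Thus the matrix $A^{(a)}+z_a\phi_a$ shows that $p^{(a)}\in W_0$, proving the claim. Hence $\dim(W/W_0)\ge(k-2)w$, and $\dim(W/W_z)\ge(k-3)w\ge g$.

\emph{Case $k=3$.} We must show that $W_z\ne W$. Suppose that $W_z=W$. Since $W\ne W_0$, there is $p\in W_z$ with coordinates in $K$ for which $B$ is not rigid. By Lemma~\ref{lem:basic}(b), some five nodes of $B$ are not rigid. Extend them to a set $B'\subset B$ of six nodes.

By Observation~\ref{obs:generic}, evaluation at these six points is a bijection on the six-dimensional space of ternary quadratic forms. So there is a vector $Q(x)$ of three quadratic forms over $K$ with $Q(f_j)=f_j\times p_j$ for $j\in B'$, where $\times$ is the cross product. Let $A$ witness that $p\in W_z$. The quadratic form $z\cdot(Q(x)-x\times Ax)$ vanishes at the six points, so it is zero. Setting $x=z$ gives $z\cdot Q(z)=0$. As $z$ is generic over $K$, we have $x\cdot Q(x)=0$ identically.

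The syzygies of $x_1,x_2,x_3$ are generated by the Koszul relations, so $Q(x)=x\times A'x$ for some matrix $A'$. Then $f_j\times(p_j-A'f_j)=0$ for all $j\in B'$. This says that $B'$ is rigid, a contradiction.
\end{proof}

\subsection{Non-achievability for $t>3k+25$}

\begin{lemma}\label{lem:order}
Let $t\ge3k+26$, and let $S_1,\dots,S_n$ be any helper sets of size $d$. For generic $f_1,\dots,f_n$, there is a node $i$ such that $\hat S_i$ is rigid for every motion under which all nodes are aligned.
\end{lemma}

\begin{proof}
Suppose not. Then for each $i$ there is a motion $p^{(i)}$ under which every node is aligned by some matrix and $\hat S_i$ is not rigid. In fact $S_i$ itself is not rigid for $p^{(i)}$. For suppose that $S_i\subset Y(A)$, and let $A_i$ align $i$. Lemma~\ref{lem:pin}, with $c=1$ and $z_1=f_i$, gives $(A_i-A)f_i\in\spn{f_i}$. Then $i\in Y(A)$ as well, a contradiction.

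Order the nodes uniformly at random, and let $B_i$ be the set of nodes of $S_i$ that precede $i$. Let $L_m$ be the space of motions on the first $m$ nodes under which each of these nodes $i$ is aligned on $B_i$ by some matrix. This space is defined over the field generated by the columns of the first $m$ nodes, and $L_0=\{0\}$.

Let $i$ be the $m$th node, and consider the restriction map $L_m\to L_{m-1}$.
\begin{enumerate}
\item Its kernel always has dimension at most $k-1$.
\item If $|B_i|\ge k+2$, it is injective. Indeed, let $p$ be in the kernel and let $A$ align $i$ on $B_i$. Then $Af_j\in\spn{f_i,f_j}$ for $j\in B_i$. Lemma~\ref{lem:pin} gives $Af_i\in\spn{f_i}$, so $p_i$ is zero modulo $f_i$.
\item If $|B_i|\ge2k$ and $B_i$ is not rigid for $p^{(i)}$, then $\dim L_m\le\dim L_{m-1}-g$. Indeed, take $W=L_{m-1}$, $B=B_i$ and $z=f_i$ in Lemma~\ref{lem:gain}. The space $W_z$ contains the restriction of $p^{(i)}$, and $L_m$ injects into $W_z$.
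\end{enumerate}
Let $N_1$ be the number of nodes with $|B_i|\le k+1$, and let $N_2$ be the number of nodes satisfying the condition in item 3. Then
\begin{equation}\label{eq:count}
0\le\dim L_n\le(k-1)N_1-gN_2.
\end{equation}

The size $|B_i|$ is uniform on $\{0,\dots,d\}$, so $\mathbb E N_1=n(k+2)/(d+1)$. Given $|B_i|=b\ge2k$, the set $B_i$ is a uniform $b$-subset of $S_i$, and we may draw its elements one at a time. For the motion $p^{(i)}$, the first $k+1$ of them lie in a unique set $Y(A)$, by Lemma~\ref{lem:basic}(b). Some node of $S_i$ lies outside this set. That node is drawn with probability $(b-k-1)/(d-k-1)$, and in that case $B_i$ is not rigid. Writing $e=d-k-1=t-2$, we get
\[ \mathbb E N_2\ \ge\ \frac{n}{d+1}\sum_{b=2k}^{d}\frac{b-k-1}{e}\ =\ \frac{n}{d+1}\cdot\frac{e(e+1)-(k-1)(k-2)}{2e}. \]
Taking expectations in \eqref{eq:count} yields
\[ e+1-\frac{(k-1)(k-2)}{e}\ \le\ \frac{2(k-1)(k+2)}{g}. \]
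This is false for $e\ge3k+24$. For $k=3$, the left side exceeds $33$ and the right side is $20$. For $k=4$, the left side is at least $37-\frac16$ and the right side is $36$. For $k\ge5$, the left side exceeds $\frac83k+25$ and the right side is $2k+8+\frac{20}{k-3}\le2k+18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Fix $t\ge3k+26$ and helper sets of size $d$, and let $i$ be the node given by Lemma~\ref{lem:order}. We show that the conclusion of that lemma survives most specializations of $F$.

The alignment of all nodes is a homogeneous linear system $M(F)\xi=0$. The unknown $\xi$ consists of the vectors $p_j$, the aligning matrices, and the coefficients that express membership in the spans. Let $D$ be the constant matrix with $D\xi=(p_j)_{j\in\hat S_i}$. Then $\hat S_i$ is rigid exactly when $D\xi$ is in the image of
\[ N(F):\ \bigl(A,(\mu_j)_j\bigr)\mapsto(Af_j+\mu_jf_j)_{j\in\hat S_i}. \]
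For every $F$, the block matrix
\[ H(F)=\begin{bmatrix}M(F)&0\\ D&N(F)\end{bmatrix} \]
satisfies $\rank H\ge\rank M+\rank N$, with equality exactly when $D$ maps $\ker M$ into the image of $N$. By Lemma~\ref{lem:order}, equality holds for generic $F$. Specialization cannot increase $\rank H$. So equality holds for every $F\in\F_q^{k\times n}$ at which $M$ and $N$ keep their generic ranks. For such an $F$ there is no repair motion with the given helper sets.

The matrices $M$ and $N$ have $O(n^3)$ rows, and their entries have degree at most one in $F$. They therefore keep their ranks outside the zero set of a nonzero polynomial of degree $O(n^3)$, namely a product of two minors. Multiply these polynomials over the at most $2^{n^2}$ choices of helper sets, and also by all $k\times k$ minors of $F$. The product is a nonzero polynomial of degree $2^{O(n^2)}$. Wherever it does not vanish, $F$ generates an MDS code, and this code has $\tau\le3k+25$ by Lemma~\ref{lem:motion}. The Schwartz--Zippel lemma completes the proof.
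\end{proof}

\section{Arbitrary Base Codes}\label{sec:all}

We return to an arbitrary MDS base code over $\F_q$.

\subsection{Piggybacking Codes}

\begin{theorem}\label{thm:all}
Every perfect bandwidth $(n,k)$ piggybacking code with $k\ge3$ and $t\ge2$ substripes satisfies
\[ t\le\frac{2(n-k)}{3}\qquad\text{and}\qquad k+t-1<\frac n2+\sqrt{\frac{kn}{2}}. \]
\end{theorem}

The $(6,3)$ example of \cite{HW} meets the first bound with equality. Call $i$ and $i'$ \emph{partners} if $i\in S_{i'}$ and $i'\in S_i$. For linebacking codes, \cite{HW} obtains a contradiction from a single pair of partners with $k$ common helpers. For general codes, we use such a pair to produce a rigid set, and we then count nodes inside and outside it. Fix a repair motion, with aligning matrices $A_i$.

\begin{lemma}\label{lem:partners}
\begin{enumerate}
\item[(a)] If $i\in Y(A)$ and $|S_i\cap Y(A)|\ge k$, then $A$ aligns $i$.
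\item[(b)] As $i$ ranges over the nodes aligned by $A$, the sets $S_i\setminus Y(A)$ are pairwise disjoint, and each has size at least $\max\{1,\ d+1-|Y(A)|\}$.
\item[(c)] If $i$ and $i'$ are partners and $|S_i\cap S_{i'}|\ge k-1$, then some matrix aligns both.
\item[(d)] If $2d>n$, then $|Y(A)|\le n-d+k-1$ for every $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:basic}(a) to $A_i-A$ with $J=\{i\}$.

(b) Suppose that $A$ aligns two nodes $i\ne i'$, and let $j\in S_i\cap S_{i'}$. Then $p_j-Af_j\in\spn{f_i,f_j}\cap\spn{f_{i'},f_j}$, which equals $\spn{f_j}$ because $k\ge3$. So $j\in Y(A)$, proving disjointness. For the size, note that $i\in Y(A)$, so $S_i\setminus Y(A)=\hat S_i\setminus Y(A)$. The set $\hat S_i$ has $d+1$ elements and is not rigid.

(c) We have $(A_i-A_{i'})f_j\in\spn{f_i,f_{i'},f_j}$ for $j=i$, for $j=i'$, and for all $j\in S_i\cap S_{i'}$. By Lemma~\ref{lem:basic}(a) with $J=\{i,i'\}$, we can write $A_i-A_{i'}=\kappa I+f_i\phi-f_{i'}\phi'$. The matrix $A_i-\kappa I-f_i\phi=A_{i'}-f_{i'}\phi'$ aligns both nodes.

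(d) Suppose that $z=|Y(A)|\ge n-d+k$. Then every helper set has at least $k$ nodes in $Y(A)$. By (a), $A$ aligns all $z$ nodes of $Y(A)$, and by (b),
\[ z\cdot\max\{1,\ d+1-z\}\le n-z. \]
If $z\ge d$, this gives $n\ge2z\ge2d$. If $z<d$, it gives $n\ge z(d+2-z)=2d+(z-2)(d-z)\ge2d$. Both contradict $2d>n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\gamma=2d-n$. The second bound says that $\gamma<\sqrt{2kn}$. If $\gamma\le k-1$, this is clear. In that case we also have $2\le t\le(n-k+1)/2$, so $n-k\ge3$ and the first bound follows.

Now let $\gamma\ge k$, and take the repair motion given by Lemma~\ref{lem:motion}. There are at least $nd-\binom n2=n(\gamma+1)/2$ pairs of partners, so some node $i$ has at least $\gamma+1$ partners. Each partner $i'$ of $i$ satisfies
\[ |S_i\cap S_{i'}|\ge2(d-1)-(n-2)=\gamma. \]
By Lemma~\ref{lem:partners}(c), some $A$ aligns both $i$ and $i'$. By Lemma~\ref{lem:partners}(b), $Y(A)$ contains $S_i\cap S_{i'}$, in addition to $i$ and $i'$. Lemma~\ref{lem:partners}(d) now gives $\gamma+2\le n-d+k-1$, which rearranges to $3t\le2(n-k)$.

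For the second bound, suppose that a matrix $A$ aligns $i$ and $w\ge1$ of its partners, and let $z=|Y(A)|$. By Lemma~\ref{lem:partners}(d), $d+1-z\ge\gamma+2-k$. So Lemma~\ref{lem:partners}(b) gives
\begin{align}
|S_i\cap Y(A)|&\ge d-(n-z)+w(d+1-z)\notag\\
&=(\gamma+1)+(w-1)(d+1-z)\ \ge\ w(\gamma+1)-(w-1)(k-1).\label{eq:w}
\end{align}
Let $\rho=(\gamma+1)/(k-1)$, and choose $m=\lceil\rho\rceil\le\gamma+1$ partners of $i$. For each of them, choose a matrix that aligns both it and $i$. Group the partners according to this matrix modulo scalar matrices, and say that there are $s$ groups. By Lemma~\ref{lem:basic}(b), the sets $Y(A)$ of two different groups share at most $k$ nodes. One of these is $i$, so they share at most $k-1$ nodes of $S_i$. Inclusion--exclusion and \eqref{eq:w} give
\[ d\ \ge\ m(\gamma+1)-(k-1)\left(m-s+\binom s2\right)\ \ge\ m(\gamma+1)-(k-1)\binom m2. \]
The right side equals $\frac12(k-1)\,m\,(2\rho-m+1)$, which exceeds $\frac12(k-1)\rho^2$. Hence $(\gamma+1)^2<2(k-1)d<2kn$.
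\end{proof}

\subsection{Linebacking Codes}

\begin{theorem}\label{thm:line}
Every perfect bandwidth $(n,k)$ linebacking code with $k\ge3$ and $t\ge2$ substripes satisfies $d(d-1)\le(k+2)(n-1)$. In particular, $t\le\sqrt{(k+2)n}$.
\end{theorem}

A linebacking code supplies a whole space of repair motions. We use this to show that any two nodes, partners or not, have few helpers in common.

\begin{lemma}\label{lem:overlap}
In a perfect bandwidth linebacking code with $k\ge3$ and $t\ge2$, we have $|S_i\cap S_{i'}|\le k+2$ for all $i\ne i'$.
\end{lemma}

\begin{proof}
For $u\in\F_q^{t-1}$, let $p(u)$ be the motion in Lemma~\ref{lem:motion}(b). Let $\mathcal L$ be the space of triples $(u,A,\lambda)$, with $\lambda\in\F_q^{S_i}$, such that
\[ p_i(u)-Af_i\in\spn{f_i}\qquad\text{and}\qquad p_j(u)-Af_j-\lambda_jf_i\in\spn{f_j}\ \text{ for all } j\in S_i. \]
Every $u$ occurs in such a triple, and every matrix $A=\kappa I+f_i\phi$ occurs with $u=0$. So $\dim\mathcal L\ge(t-1)+(k+1)=d+1$. If $\lambda=0$, then $\hat S_i$ is rigid for $p(u)$, so $u=0$, and then $A$ is scalar. The projection $(u,A,\lambda)\mapsto\lambda$ thus has a one-dimensional kernel, and it is onto $\F_q^{S_i}$.

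Let $O=S_i\cap S_{i'}$, and write $v\mapsto\bar v$ for the quotient map $\F_q^k\to\F_q^k/\spn{f_{i'}}$. Let $\mathcal M$ be the space of linear maps $M:\F_q^k\to\F_q^k/\spn{f_{i'}}$ such that, for every $j\in O$, there are scalars with
\[ Mf_j=\lambda_j\bar f_i+\mu_j\bar f_j. \]
These scalars are unique, because $k\ge3$. Given $(u,A,\lambda)\in\mathcal L$, let $A'$ align $i'$ under $p(u)$. Then $A'-A$, followed by the quotient map, is an element of $\mathcal M$ with the same coefficients $\lambda_j$ for $j\in O$. So the map $M\mapsto(\lambda_j)_{j\in O}$ is onto $\F_q^O$. Its kernel contains the quotient map, and hence $\dim\mathcal M\ge|O|+1$.

We may assume that $O$ contains a set $T$ of $k+1$ nodes. There is a relation $\sum_{j\in T}\theta_jf_j=0$ with all $\theta_j\ne0$. An element of $\mathcal M$ is determined by the $2k+2$ scalars $(\lambda_j,\mu_j)_{j\in T}$. These satisfy $\sum_{j\in T}\theta_j(\lambda_j\bar f_i+\mu_j\bar f_j)=0$, a system of rank $k-1$. So $\dim\mathcal M\le k+3$, and $|O|\le k+2$.
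\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
Let $\delta_j$ be the number of helper sets that contain $j$. The average of the $\delta_j$ is $d$. By convexity and Lemma~\ref{lem:overlap},
\[ nd(d-1)\le\sum_j\delta_j(\delta_j-1)=\sum_{i\ne i'}|S_i\cap S_{i'}|\le n(n-1)(k+2). \]
The bound on $t$ follows because $t\le d-1$.
\end{proof}

This yields the separation conjectured in \cite{HW}.

\begin{corollary}\label{cor:sep}
Let $k\ge3$, $t\ge k+6$ and $n=2(k+t-1)$. A perfect bandwidth $(n,k)$ piggybacking code with $t$ substripes exists over every field $\F_q$ with $q\ge n$. No such linebacking code exists over any finite field.
\end{corollary}

\begin{proof}
Existence is Theorem~\ref{thm:construct}. For linebacking, $d-1\ge2(k+2)$ gives $d(d-1)\ge(k+2)n$, which Theorem~\ref{thm:line} forbids.
\end{proof}

\section{Conclusion}\label{sec:concl}

For linear perfect bandwidth repair of all nodes and $k\ge3$, the choice of scalar base code matters. When $k$ is fixed, Reed--Solomon codes support about $n/2$ substripes, which is asymptotically the best possible. Almost all MDS codes over sufficiently large fields support only a bounded number. We leave the following questions open.

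\begin{enumerate}
\item Is $\tau$ bounded by an absolute constant for random base codes over large fields? Theorem~\ref{thm:random} separates them from Reed--Solomon codes only at low rates.
\item Theorem~\ref{thm:random} needs a very large field. Are there explicit MDS codes with $\tau=O(k)$ over fields of size polynomial in $n$?
\item When $n$ is large in terms of $k$, can any base code achieve $d>n/2$? Must a base code that comes close resemble a Reed--Solomon code?
\item For fixed $k\ge3$, can linebacking codes achieve perfect bandwidth with $t$ of order $\sqrt n$?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AG} O.~Alrabiah and V.~Guruswami. An exponential lower bound on the sub-packetization of MSR codes. arXiv:1901.05112, 2019.

\bibitem{BCIKS} E.~Ben-Sasson, D.~Carmon, Y.~Ishai, S.~Kopparty, and S.~Saraf. Proximity gaps for Reed--Solomon codes. In \emph{FOCS}, 2020.

\bibitem{DGWWR} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran. Network coding for distributed storage systems. \emph{IEEE Trans. Inf. Theory}, 56(9), 2010.

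\bibitem{GW} V.~Guruswami and M.~Wootters. Repairing Reed--Solomon codes. In \emph{STOC}, 2016.

\bibitem{HW} R.~Hulett and M.~Wootters. Limitations on the achievable repair bandwidth of piggybacking codes with low substriping. arXiv:1707.02337, 2017.

\bibitem{Jiang} Z.~Jiang, H.~Hou, Y.~S. Han, P.~P.~C. Lee, B.~Bai, and Z.~Huang. Two new piggybacking designs with lower repair bandwidth. arXiv:2205.14555, 2022.

\bibitem{LTT} J.~Li, X.~Tang, and C.~Tian. A generic transformation to enable optimal repair in MDS codes for distributed storage systems. arXiv:1604.07671, 2016.

\bibitem{LW} H.~Liu and H.~Wu. Linear exact repair in MDS array codes: A general lower bound and its attainability. arXiv:2604.04519, 2026.

\bibitem{RSK} K.~V. Rashmi, N.~B. Shah, and P.~V. Kumar. Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction. \emph{IEEE Trans. Inf. Theory}, 57(8), 2011.

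\bibitem{RSR} K.~V. Rashmi, N.~B. Shah, and K.~Ramchandran. A piggybacking design framework for read- and download-efficient distributed storage codes. arXiv:1302.5872, 2013.

\bibitem{SRKR} N.~B. Shah, K.~V. Rashmi, P.~V. Kumar, and K.~Ramchandran. Interference alignment in regenerating codes for distributed storage: Necessity and code constructions. \emph{IEEE Trans. Inf. Theory}, 58(4), 2012.

\bibitem{SG} C.~Shangguan and G.~Ge. A new piggybacking design for systematic MDS storage codes. arXiv:1610.08223, 2016.

\bibitem{Shi26} H.~Shi, Z.~Jiang, G.~Deng, Z.~Huang, and H.~Hou. Joint design of piggyback and conjugate transformation functions for repair bandwidth reduction in piggybacking codes. arXiv:2605.03991, 2026.

\bibitem{Shi22} H.~Shi, Z.~Jiang, Z.~Huang, B.~Bai, and H.~Hou. Two piggybacking codes with flexible sub-packetization to achieve lower repair bandwidth. arXiv:2209.09691, 2022.

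\bibitem{TYB} I.~Tamo, M.~Ye, and A.~Barg. Optimal repair of Reed--Solomon codes: Achieving the cut-set bound. arXiv:1706.00112, 2017.

\bibitem{Vil} S.~Vill\'anyi. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. arXiv:2312.02028, 2023.

\bibitem{YTL} B.~Yang, X.~Tang, and J.~Li. A systematic piggybacking design for minimum storage regenerating codes. arXiv:1408.5468, 2014.

\bibitem{YHW} S.~Yuan, Q.~Huang, and Z.~Wang. Generalized piggybacking codes for distributed storage systems. arXiv:1702.01241, 2017.

\bibitem{ZLH} Z.~Zhang, G.~Li, and S.~Hu. From linear exact repair to mixed-alphabet codes: The bandwidth-subpacketization tradeoff of MDS array codes. arXiv:2610.29144, 2026.

\bibitem{ZFF} W.~Zhao, F.-W. Fu, and X.~Fu. A partial-exclusion repair scheme for MDS codes. arXiv:2603.12585, 2026.

\end{thebibliography}

\end{document}
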